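# Exponential Jumps in the Information Obtained by Quantum Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I_T(C)$ be the largest number of bits that $T$ quantum membership queries can reveal about a target in a concept class $C$, over all prior distributions. For classical queries the chain rule gives $I_T\le T\,I_1$. We show that for quantum queries this inequality fails exponentially.

- There is a class of $2^{n-o(n)}$ concepts over $\{0,1\}^n$ that can be learned exactly with two queries, although one query reveals only $O(\log^2 n)$ bits under every prior. The jump can be delayed. For every $r\le n$ there is a class of this size, learnable with $r+1$ queries, on which every algorithm with $r$ rounds of parallel queries obtains $O(\log^2 n)$ bits per query under every prior.

- Exponential is the true size of the gap. A class of $2^m$ concepts learnable with $T$ queries has $I_1\ge\log m-O(\log (T+1))$, and there are such classes with $T=O(\log^* m)$ and $I_1=O(\log m)$.

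- For fixed $T$, the largest class of dual VC dimension at most $d$ that is learnable with $T$ queries has $2^{\tilde\Theta(d^T)}$ concepts.

## I. Introduction

### A. Motivation and Background

A classical learner needs $\Omega(\log|C|)$ membership queries to identify a concept in $C$, since each answer is one bit. For a class over $\{0,1\}^n$, Servedio and Gortler [SG04] proved the quantum bound $Q(C)=\Omega(\log|C|/n)$. They deduced that the randomized complexity satisfies $R(C)=O(nQ(C)^3)$. Atıcı and Servedio [AS05] considered learners that need only part of the information, namely the piece of a partition $\mathscr P$ that contains the target. They showed that this takes $\Omega(\log|\mathscr P|/n)$ quantum queries.

In these bounds $n$ stands for the number of bits that one quantum query can carry, and [AS05] showed that it cannot be dropped. The relation between $R$ and $Q$ has since been settled. Arunachalam et al. [ACL+21] improved it to $R=O(nQ^3/\log Q)$, and Arunachalam, Gilani and Mande [AGM26] proved this optimal.

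The classes that show the factor $n$ to be tight, in [AS05] and in [AGM26], have a common feature. Each has a subclass on which a single query really does return $\Omega(n)$ bits, by the Bernstein–Vazirani algorithm [BV97]. This suggests a question that does not seem to have been asked.

> *Can $n$ be replaced by the number of bits that one query to the given class can actually carry? If one quantum query never reveals more than $b$ bits, whatever is already known about the target, do $T$ queries reveal only $\mathrm{poly}(T,b)$ bits?*

The words "whatever is already known" are essential. If a parity function is hidden at a secret address, as in a cheat sheet [ABK16], then a first query is uninformative under the uniform prior. It becomes very informative under a prior that fixes the address.

Once all priors are allowed, the answer is yes for classical queries, even with noisy or long answers. Condition on the earlier answers and apply the chain rule to get $Tb$ bits. The same argument covers quantum learners that measure everything after each query.

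### B. Our Results

For general quantum learners the answer is no, already for two queries. Our main result, Theorem IV.4, gives for every $r\le n$ a class over $\{0,1\}^n$ with
$$I_r(C)=O(r\log^2 n)\qquad\text{and}\qquad I_{r+1}(C)=\Omega(n).$$
Up to a polylogarithmic factor, the first $r$ queries are worth no more than classical ones, on every subclass. One further query identifies the target. So for no fixed $r$ can the factor $n$ be replaced by a polynomial in $I_r(C)$. We know of no earlier concept class for which $I_T$ was shown to be superpolynomial in $T$ and $I_1$.

We then show that the gap is never more than exponential. It is attained, up to the constant in the exponent, with $O(\log^* \log|C|)$ queries.

Finally we consider the dual VC dimension $d^*$. It is always at most $n$, which makes it a natural combinatorial replacement for $n$. We show that each query can *multiply* the number of bits learned by about $d^*$, and by no more. In particular $R(C)$ can be exponential in $Q(C)+d^*$.

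All the examples come from one construction. It is probabilistic, and we count only queries, not running time.

### C. Organization

Section II fixes notation, and Section III gives the construction and its learning algorithm. Section IV proves the main theorem and discusses related work. Section V treats the largest possible gap, and Section VI the dual VC dimension. Section VII lists open questions.

## II. Preliminaries

### A. Queries and Information

Logarithms are to base 2. A concept class is a set of Boolean functions on a finite set $X$. We embed $X$ in $\{0,1\}^n$, where $n=\lceil\log|X|\rceil$, and set all concepts to zero on the unused points. We write $Q(C)$ and $R(C)$ for the numbers of quantum and randomized membership queries needed to identify every target with probability at least $2/3$.

A quantum query to $f$ maps $|x,b\rangle$ to $|x,b\oplus f(x)\rangle$. It equals $\mathrm{Id}-2\sum_x f(x)P_x$, where $P_x$ projects the query register onto $|x,-\rangle$. A *round* is a possibly empty set of queries made in parallel on disjoint registers.

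We defer all measurements and conjugate by the algorithm's fixed unitaries. A $T$-query algorithm then consists of a unit vector $\psi$, a family of mutually orthogonal projectors $(P^j_x)_{x\in X}$ for each $j\le T$, and a measurement of the final state
$$O^T_f\cdots O^1_f\psi,\qquad O^j_f=\mathrm{Id}-2\sum_x f(x)P^j_x .$$
Projectors belonging to the same round commute.

**Definition II.1.** The *information obtained* by an algorithm under a prior on $C$ is the mutual information between the target and the output. Its supremum over all priors and all $T$-query algorithms is $I_T(C)$.

Suppose that a partition $\mathscr P$ of some subclass of $C$ is learnable with $T$ queries. Taking one concept from each piece and applying Fano's inequality gives
$$I_T(C)\ge\tfrac23\log|\mathscr P|-1. \tag{1}$$

### B. Standard Facts

**Fact II.2** (see [BBBV97]). If a round $J$ is applied to a vector $\phi$, then replacing the oracle $f$ by $g$ changes the result by a vector of squared norm at most
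$$4\sum_{x:f(x)\ne g(x)}\ \sum_{j\in J}\|P^j_x\phi\|^2 .$$

**Fact II.3.** Let $V_0\subseteq\dots\subseteq V_\ell$ be subspaces. Suppose every possible final state lies in $V_\ell$ and has squared distance at most $p_i$ from $V_{i-1}$, for $1\le i\le\ell$. Then under every prior the information obtained is at most
$$\log(\ell+1)+\log\dim V_0+\sum_{i=1}^{\ell}p_i\log\dim V_i .$$

Indeed, by Holevo's theorem [Hol73] the information is at most the entropy of the average state. Dephasing between $V_0$ and the spaces $V_i\ominus V_{i-1}$ does not decrease this entropy.

**Fact II.4** (Haussler [Hau95]). Let a class have VC dimension at most $d$, where $d\ge1$. Let $\mu$ be a measure of total mass at most 1, and let $0<\eta\le1$. Then there is a set of at most $(30/\eta)^d$ concepts such that every concept differs from one of them on measure at most $\eta$.

**Fact II.5** (Warren [War68]; see [Alo95]). Any $N\geq1$ real polynomials of degree at most $\Delta\geq 1$ in $p$ variables realize at most $(8e\Delta N)^p$ sign patterns in $\{-,0,+\}^N$.

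## III. Concept Classes with Quantum Keys

From now on $\delta=0.9$ and $M_0$ is a sufficiently large absolute constant. We fix an integer $M\ge M_0$ and put $D=M^{10}$.

### A. Keys and Locks

**Definition III.1.** A *key* is a unit vector $u\in\{\pm D^{-1/2}\}^D$. A *$k$-lock* is a tuple $(v_1,\dots,v_k)$ of vectors in $\mathbb R^D$. The key *fits* the lock if $\sum_j\langle v_j,u\rangle^2\ge2k$.

The next lemma gives a large number of families of locks. The state $u^{\otimes k}$ finds fitting locks in any one family, but without it they are hard to guess.

**Lemma III.2.** *Let $1\le k\le M^2$, $|Y|\le2^{M^3}$ and $Z=D^{3k}$. There are $k$-locks $w_{y,z}$, for $y\in Y$ and $z\in[Z]$, with the following properties.*

*(a) For each $y$ there is an isometry $U_y:\mathbb C^{D^k}\to\mathbb C^Z$ such that, for every key $u$, the restriction of $U_yu^{\otimes k}$ to $\{z: u\text{ does not fit }w_{y,z}\}$ has norm at most $3\delta^{k/2}$.*

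*(b) For any $\ell\le2M$ distinct pairs $(y,z)$, a uniformly random key fits all their locks with probability at most $\delta^{k\ell}$.*

**Proof.** Consider first one family of $Z$ locks whose vectors are independent standard Gaussians. Let $W_z=v_1\otimes\dots\otimes v_k$ for the $z$-th lock, and let $F$ be the matrix with rows $W_z/\sqrt Z$. Since $\mathbb E\,W_zW_z^{\mathsf T}=\mathrm{Id}$,
$$\mathbb E\|F^{\mathsf T}F-\mathrm{Id}\|_{\rm Frob}^2\le\frac{\mathbb E\|W_z\|^4}{Z}=\frac{(D^2+2D)^k}{D^{3k}}\le(2/D)^k .$$
Hence $\|F^{\mathsf T}F-\mathrm{Id}\|\le\delta^k$ with probability at least $3/4$. In that case the isometry $U=F(F^{\mathsf T}F)^{-1/2}$ satisfies $\|U-F\|\le\delta^k$.

Fix a key $u$. The squared norm of $Fu^{\otimes k}$ on the locks that $u$ does not fit is an average of $Z$ independent copies of
$$\xi=\prod_j g_j^2\cdot\mathbf 1\Big[\sum_j g_j^2<2k\Big],$$
where the $g_j$ are independent standard Gaussians. The AM–GM inequality gives $0\le\xi\le2^k$. Also
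$$\mathbb E\,\xi\le e^{k/2}\big(\mathbb E\,g_1^2e^{-g_1^2/4}\big)^k=\big(e^{1/2}(3/2)^{-3/2}\big)^k\le\delta^k .$$
By Hoeffding's inequality, the average exceeds $2\delta^k$ for some key with probability at most $2^D\exp(-2Z\delta^{2k}/4^k)\le1/4$. Since $\sqrt2\,\delta^{k/2}+\delta^k\le3\delta^{k/2}$, the family satisfies (a) with probability at least $1/2$.

Now draw one family for each $y$ independently, each conditioned on satisfying (a). The conditioning multiplies the probability of any event involving at most two vectors by at most 4.

Let $\gamma=1/(40kM)$. Consider the Gram matrix of all $k|Y|Z=2^{O(M^3)}$ vectors, divided by $D$. By Bernstein's inequality, a given entry differs from that of the identity by more than $\gamma$ with probability $e^{-\Omega(D\gamma^2)}\le e^{-\Omega(M^4)}$. We fix an outcome in which no entry does.

For (b), let $H$ be the matrix whose rows are the $k\ell$ vectors of the given locks. Then $\|H\|^2\le(1+k\ell\gamma)D\le1.05D$. A random key satisfies $\mathbb E\,e^{\langle b,u\rangle}\le e^{\|b\|^2/(2D)}$ for every $b$. With $g$ a standard Gaussian vector in $\mathbb R^{k\ell}$, we get
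$$\mathbb E_u\,e^{\|Hu\|^2/4}=\mathbb E_g\mathbb E_u\,e^{\langle g,Hu\rangle/\sqrt2}\le\mathbb E_g\,e^{1.05\|g\|^2/4}=0.475^{-k\ell/2}.$$
If $u$ fits all the locks, then $\|Hu\|^2\ge2k\ell$. By Markov's inequality this has probability at most $(0.475e)^{-k\ell/2}\le\delta^{k\ell}$. ∎

### B. The Class and Its Learning Algorithm

Let $1\le m,r\le M$, and let $k_1,\dots,k_r\le M^2$ be positive integers with
$$\sum_i\delta^{k_i/2}\le1/20. \tag{2}$$
Put $Y_i=[D]^{k_{i+1}}$ for $0\le i<r$, and $Y_r=\{0,1\}^m$. The domain $X$ is the disjoint union of the *blocks*
$$X_0=Y_0,\qquad X_i=Y_i\times[D^{3k_i}]\quad(1\le i\le r).$$
For $i\ge1$, Lemma III.2 assigns a $k_i$-lock to each point of $X_i$.

Give each string $a\in\{0,1\}^m$ its own keys $u^a_1,\dots,u^a_r$. Define *messages* $e^a_i:Y_i\to\{0,1\}$ by
$$|Y_i|^{-1/2}\sum_y(-1)^{e^a_i(y)}|y\rangle=(u^a_{i+1})^{\otimes k_{i+1}}\quad(i<r),\qquad e^a_r(y)=a\cdot y \bmod 2 .$$
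The concept $c_a$ equals $e^a_0$ on $X_0$. On $X_i$ with $i\ge1$ it is
$$c_a(y,z)=\begin{cases}e^a_i(y)&\text{if $u^a_i$ fits the lock at $(y,z)$,}\\0&\text{otherwise.}\end{cases}$$
Let $C=\{c_a\}$. The first key can be read freely. Each key unlocks the next one, and the last key unlocks a parity function.

> **Algorithm 1. Learning $C$ with $r+1$ queries.**
>
> 1. Prepare register 0 in uniform superposition over $X_0$ and make a phase query.
> 2. For $i=1,\dots,r$:
>    - Prepare register $i$ in uniform superposition over $y\in Y_i$.
>    - Controlled on $y$, apply to register $i-1$ a unitary extension of the isometry $U_y$ of block $i$. That register now holds an index $z$.
>    - Make a phase query at $(y,z)\in X_i$, and undo the unitary.
> 3. Apply the Hadamard transform to register $r$ and measure it.

**Lemma III.3.** *For every choice of keys, $|C|=2^m$ and $Q(C)\le r+1$.*

**Proof.** Suppose register $i-1$ holds $(u_i^a)^{\otimes k_i}$. If the query applied the phase $(-1)^{e_i^a(y)}$ for every $z$, then iteration $i$ would restore that register and leave $|Y_i|^{-1/2}\sum_y(-1)^{e^a_i(y)}|y\rangle$ in register $i$. By Lemma III.2(a), the actual result is within $6\delta^{k_i/2}$ of this one.

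The ideal computation outputs $a$ with certainty, and by (2) the errors sum to at most $0.3$. So Algorithm 1 outputs $a$ with probability at least $0.91$. In particular, the concepts $c_a$ are distinct. ∎

## IV. A Jump after $r$ Rounds

Given $m$ and $r$, put
$$M=\max(m,r,M_0),\qquad k_1=\dots=k_r=k=\lceil100\log M\rceil,$$
$$K=MD^{4k},\qquad h=m+1,\qquad s=M^{10},\qquad \epsilon=M^{-4}.$$
Then $\delta^k\le M^{-15}$, so (2) holds. We also have $\log K=O(\log^2M)$, $|X\setminus X_r|\le K$ and $|X|\le2^{m+1}K\le2^{2M}$.

We will choose the keys at random. The difficulty is that the prior and the algorithm are chosen afterwards, and both may depend on the whole table of keys. We therefore first show that the relevant behavior of an algorithm has a short description. In the three lemmas below, algorithms make $1\le T\le M$ queries in $r$ rounds.

### A. Short Descriptions of Algorithms

Call $f:X\to\{0,1\}$ *sparse* if it has at most $h$ ones in $X_r$. A *history* is a sequence $\mathbf f=(f_1,\dots,f_t)$ of sparse functions, with $0\le t\le r$. Let $\psi(\mathbf f)$ be the state after $t$ rounds when round $i$ is answered by $f_i$. For $t<r$, the query weights of the next round are
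$$q_x(\mathbf f)=\sum_{j\in\text{round }t+1}\|P^j_x\psi(\mathbf f)\|^2 .$$

**Lemma IV.1.** *Let $\rho=(3K)^T$. For every algorithm there are a subspace $V\ni\psi$ of dimension at most $\rho$, and operators $B^j_x$ on $V$ of which at most $T\rho$ are nonzero, with the following property. Define $\phi(\mathbf f)\in V$ in the same way as $\psi(\mathbf f)$, but with $B^j_x$ in place of $P^j_x$. Then $\|\phi(\mathbf f)-\psi(\mathbf f)\|\le M^{-5}$ for every history.*

**Proof.** Let $V_0$ be the span of $\psi$. Given $V_{j-1}$, let $\Pi$ be the projector onto it. For $x\notin X_r$ put $\Pi_x=\Pi$. For $x\in X_r$, let $\Pi_x$ be the spectral projector of $\Pi P^j_x\Pi$ for the eigenvalues that are at least $1/K$. Since $\sum_x\operatorname{tr}(\Pi P_x^j\Pi)\le\dim V_{j-1}$, we have
$$\sum_x\operatorname{rank}\Pi_x\le2K\dim V_{j-1}.$$
Put $B^j_x=P^j_x\Pi_x$, and let $V_j$ be spanned by $V_{j-1}$ and the ranges of these operators. Then $\dim V_j\le(3K)^j$, and at most $\rho$ of the operators at step $j$ are nonzero. Take $V=V_T$.

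For $\phi\in V_{j-1}$, the vectors $(P^j_x-B^j_x)\phi=P^j_x(\Pi-\Pi_x)\phi$ are mutually orthogonal. They vanish for $x\notin X_r$, and otherwise have squared norm at most $\|\phi\|^2/K$. So a query to a sparse function incurs an error of at most $2\sqrt{h/K}\,\|\phi\|$. By induction, the total error is at most $(1+2\sqrt{h/K})^T-1\le M^{-5}$. ∎

A *guesser* is a map $\Lambda$ that assigns to each history of length less than $r$ a subset of $X$ of size at most $s$.

**Lemma IV.2.** *There is a set $\mathcal G_T$ of guessers, independent of the keys, with $\log|\mathcal G_T|\le K^{O(T)}$ and the following property. Take any algorithm, and any collection of at most $2^{3M^3}$ pairs $(\mathbf f,S)$ with $\sum_{x\in S}q_x(\mathbf f)\ge\epsilon$. Then some $\Lambda\in\mathcal G_T$ has $\Lambda(\mathbf f)\cap S\ne\emptyset$ for all of these pairs.*

**Proof.** Apply Lemma IV.1, and let $G^t_x$ be the compression to $V$ of $\sum_{j\in\text{round }t}P^j_x$. Thus $\sum_{t,x}\operatorname{tr}G^t_x\le T\rho$. For a history of length $t-1$, put
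$$\tilde q_x(\mathbf f)=\langle\phi(\mathbf f),G^t_x\phi(\mathbf f)\rangle .$$
Since $\|\phi(\mathbf f)\|^2\le2$, these numbers sum to at most $2T$. For each pair in the collection, the triangle inequality gives
$$\sum_{x\in S}\tilde q_x(\mathbf f)\ge(\sqrt\epsilon-\sqrt T M^{-5})^2\ge\epsilon/2 .$$

Choose independent thresholds $\theta_x$ uniformly from $[0,M^{-8}]$. Define
$$\Lambda(\mathbf f)=\{x:\tilde q_x(\mathbf f)>\theta_x\}, \tag{3}$$
replacing this set by $\emptyset$ if it has more than $s$ elements.

For a given pair, the set in (3) misses $S$ with probability at most $e^{-M^4/2}$. Its expected size is at most $2M^9$, so by the Chernoff bound its size exceeds $s$ with probability at most $2^{-s}$. Hence $\Lambda$ works for all pairs with probability greater than $1/2$.

All the sets (3) lie in $\{x:2\sum_t\operatorname{tr}G^t_x>\theta_x\}$, whose expected size is at most $2M^9\rho$. Fix thresholds for which $\Lambda$ works and this size is at most $4M^9\rho$. Adding the points with a nonzero $B_x^j$ gives a set $E$ of at most $K\rho$ points. No other point plays a role in computing $\Lambda$.

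Embed $V$ in $\mathbb C^\rho$ with $\psi$ as the first basis vector. Then $\Lambda$ is determined by two kinds of data:

- the lengths of the rounds and the set $E$;
- for $x\in E$, the $\rho\times\rho$ matrices $B^j_x$, the Hermitian matrices $G^t_x$, and the numbers $\theta_x$.

Let $\mathcal G_T$ consist of all guessers obtained by the above rule from arbitrary data of this shape.

There are $2^{K^{O(T)}}$ choices of the first kind of data. The second kind consists of $K^{O(T)}$ real parameters. For each $\mathbf f$ and each $x\in E$, the quantity $\tilde q_x(\mathbf f)-\theta_x$ is a real polynomial of degree at most $2T+1$ in these parameters, and the signs of these polynomials determine the guesser. There are at most $2^K(|X|+1)^h$ sparse functions, so there are at most $2^{K^{O(T)}}$ polynomials. Fact II.5 now bounds $|\mathcal G_T|$ as claimed. ∎

### B. Guessers Open Few Locks

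Write $X_{<t}=X_0\cup\dots\cup X_{t-1}$ and $X_{\ge t}=X\setminus X_{<t}$. For $t\le r$, the restriction of $c_a$ to $X_{<t}$ is determined by $u^a_1,\dots,u^a_t$.

The *run* of a guesser $\Lambda$ on $a$ starts with $A_0=\emptyset$. For $t=1,\dots,r$ it sets
$$A_t=A_{t-1}\cup\{x\in\Lambda(f_1,\dots,f_{t-1})\cap X_{\ge t}:c_a(x)=1\}.$$
If $|A_t|\ge h$, the run stops and we say that $\Lambda$ *cracks* $a$. Otherwise it continues with the sparse function
$$f_t=c_a\ \text{ on }X_{<t},\qquad f_t=\mathbf 1_{A_t}\ \text{ on }X_{\ge t}. \tag{4}$$

**Lemma IV.3.** *The keys can be chosen so that, for all $T\le M$, each $\Lambda\in\mathcal G_T$ cracks at most $K^{O(T)}$ strings.*

**Proof.** Choose all keys independently and uniformly. Fix $\Lambda$, $a$ and an ordering of $X$.

If $\Lambda$ cracks $a$, let $x_1,\dots,x_h$ be the first $h$ points added during the run. For each $x_i$, record three numbers: the round $t_i$ in which it was added, its position in that round's list, and the index $b_i\ge t_i$ of its block. There are at most $(r^2s)^h$ possible records.

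Fix a record. We can reconstruct candidates for $x_1,\dots,x_h$ round by round, because $f_t$ is determined by $u^a_1,\dots,u^a_t$ and the points $x_i$ with $t_i\le t$. The candidate for $x_i$, which may be undefined, is therefore a function of $u^a_1,\dots,u^a_{t_i-1}$.

For this record to be the true one, the following must hold for every $b$: the candidates with $b_i=b$ are distinct points of $X_b$, and $u^a_b$ fits all their locks. These candidates are determined by $u^a_1,\dots,u^a_{b-1}$. Exposing the keys in order and applying Lemma III.2(b) to each, we see that the record occurs with probability at most $\delta^{kh}$. Thus
$$\Pr[\Lambda\text{ cracks }a]\le(r^2s\delta^k)^h\le2^{-h}.$$

These events are independent for different $a$. So $\Lambda$ cracks $L$ or more strings with probability at most $2^{mL}2^{-hL}=2^{-L}$. Take $L=\lceil\log|\mathcal G_T|\rceil+T$. A union bound over all $\Lambda$ and all $T\le M$ gives failure probability at most $\sum_{T=1}^M2^{-T}<1$. ∎

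### C. The Main Theorem

**Theorem IV.4.** *Let $m,r\ge1$ and $M=\max(m,r,M_0)$. There is a class $C$ of $2^m$ concepts over $n\le m+O(\log^2M)$ variables such that*

*(i) $Q(C)\le r+1$;*

*(ii) under every prior, every algorithm making $T$ queries in $r$ rounds obtains $O(T\log^2M)$ bits of information.*

*All implied constants are absolute.*

**Proof.** Take the keys of Lemma IV.3. Part (i) is Lemma III.3. In part (ii) we may assume $1\le T\le M$, since the information never exceeds $m$.

Fix an algorithm. Any string $a$, any $t\le r$, and any sets $A_1,\dots,A_t\subseteq X$ of size at most $m$ define a pair $(\mathbf f,S)$, where $\mathbf f=(f_1,\dots,f_{t-1})$ is given by (4) and
$$S=\{x\in X_{\ge t}\setminus A_t:c_a(x)=1\}.$$
There are at most $r2^m(|X|+1)^{mr}\le2^{3M^3}$ such pairs. Apply Lemma IV.2 to those with $\sum_{x\in S}q_x(\mathbf f)\ge\epsilon$, and let $\Lambda$ be the resulting guesser.

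Suppose $\Lambda$ does not crack $a$, and let $f_1,\dots,f_r$ come from its run on $a$. The set on which $f_t$ and $c_a$ differ is exactly the set $S$ above. By the definition of $A_t$, it is disjoint from $\Lambda(f_1,\dots,f_{t-1})$. Its query weight must therefore be less than $\epsilon$.

Apply Fact II.2 once for each round. The true final state on $c_a$ is then within $2r\sqrt\epsilon\le2/M$ of $\psi(f_1,\dots,f_r)$. By Lemma IV.1, it is within $3/M$ of $V$.

Let $V'$ be spanned by $V$ and the final states on the cracked strings. By Lemma IV.3, $\dim V'\le K^{O(T)}$. Every final state is within $3/M$ of $V'$. Apply Fact II.3 to $V'$ and the space spanned by $V'$ and all the final states. Under every prior, the information is at most
$$1+\log\dim V'+9M^{-2}\log(\dim V'+2^m)=O(T\log K)=O(T\log^2M).\qquad∎$$

**Corollary IV.5.** *The class of Theorem IV.4 has the following properties.*

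*(a) $I_r(C)=O(r\log^2M)$, while $I_{r+1}(C)\ge\frac23m-1$.*

*(b) If a partition of any subclass is learnable with $r$ queries, it has at most $2^{O(r\log^2M)}$ pieces.*

*(c) Suppose an exact learner works in stages of at most $r$ rounds and keeps only classical data between stages. Then it needs $\Omega(m/\log^2M)$ queries in total.*

**Proof.** Parts (a) and (b) follow from the theorem and (1). For (c), start from the uniform prior. Given the data from earlier stages, a stage with $T'$ queries obtains $O(T'\log^2M)$ bits, because part (ii) applies to the posterior distribution. Sum over the stages using the chain rule, and apply Fano's inequality. ∎

For fixed $r$, the bound of [SG04] gives $R(C)=O(m)$. So the learners in (c) gain at most a factor $O(\log^2m)$ over classical ones, while $r+1$ coherent queries suffice.

### D. Discussion

Several ideas used here come from earlier work.

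- Harrow, Hassidim, Leung and Watrous [HHLW10] constructed channels whose first use outputs a quantum key for the second use. Aaronson and Kuperberg [AK07] used a unitary oracle that responds only to a hidden state. A membership oracle cannot test a quantum state directly.
- Li, Liu, Pelecanos and Yamakawa [LLPY24] and Bostanci, Huang and Vaikuntanathan [BHV26] use a classical oracle that releases a bit when shown a string generated from a quantum state. They do so to separate quantum from classical advice. This is the closest earlier construction.
- The step from an algorithm to a procedure that guesses many valid strings follows [Zha25, BHNZ26, BHV26].
- Our locks are a repeated form of the distributed heavy-output task of Kretschmer et al. [KGD+25].

Our setting requires two further things. First, a key of $O(\log^2m)$ qubits must unlock $2^m$ message bits coherently. Second, the algorithm is not limited to short advice, since it knows every key of every concept. Lemmas IV.1 and IV.2 deal with the second point.

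Superadditivity of information has been observed for general channels in quantum reading [LP16]. Hierarchies of quantum depth and adaptivity are also known [CCL20, CM20, GSTW24]. Those hierarchies show that a particular task is hard. Theorem IV.4 limits everything that $r$ rounds can learn, on all subclasses at once.

## V. How Large Can the Gap Be?

An upper bound follows from a routine covering argument.

**Lemma V.1.** *If $|C|\ge2$ and $Q(C)\le T$, then $\log|C|=O(2^{I_1(C)}\,T\log(T+1))$.*

**Proof.** Let $d$ be the VC dimension of $C$, and let $p=\lfloor\log d\rfloor$. Identify $2^p$ shattered points with $\{0,1\}^p$, and choose concepts that restrict to the $2^p$ parity functions. One query distinguishes these concepts [BV97]. Hence $I_1(C)\ge p$ and $d<2^{I_1(C)+1}$.

Fix a $T$-query learner and let $\eta=(40T)^{-2}$. To each $c\in C$ we assign concepts $g_1,\dots,g_T$ inductively. Given $g_1,\dots,g_{j-1}$, fix a cover from Fact II.4 for the measure
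$$\mu(x)=\|P^j_xO^{j-1}_{g_{j-1}}\cdots O^1_{g_1}\psi\|^2,$$
and let $g_j$ be a member of it within $\eta$ of $c$.

By Fact II.2, the final state on $c$ is within $2T\sqrt\eta=1/20$ of $O^T_{g_T}\cdots O^1_{g_1}\psi$. The learner cannot be correct on two concepts whose final states are within $1/10$ of each other. Distinct concepts therefore receive distinct sequences, and $|C|\le(30/\eta)^{dT}$. ∎

So for fixed $r$, the factor $\log^2M$ in Theorem IV.4 cannot be lowered to $o(\log M)$. With a few more queries we can reach $I_1=O(\log m)$, by letting each key unlock an exponentially longer one.

**Theorem V.2.** *For all large $m$ there is a class of $2^m$ concepts with $Q(C)=O(\log^*m)$ and $I_1(C)=O(\log m)$.*

**Proof.** Use the construction of Section III with $M=m$, $k_1=100$ and $k_{i+1}=\lfloor\delta^{-k_i/2}\rfloor$. Stop at the first $r$ with $\delta^{-k_r/2}\ge m$. Then $r=O(\log^*m)$, every $k_i$ is at most $m$, and (2) holds. Also $|X_0|=m^{O(1)}$ and, for $i\ge1$,
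$$\log|X_0\cup\dots\cup X_i|=O\big(\min(\delta^{-k_i/2},m)\log m\big). \tag{5}$$
Lemma III.3 gives the bound on $Q(C)$.

Let $h=m+1$, $s=2m^4$ and $L=m^6$. We claim that the keys can be chosen with the following property:

> (∗) For every $i\ge1$ and every $J\subseteq X_i$ with $|J|\le s$, fewer than $L$ concepts have more than $h+2s\delta^{k_i}$ ones in $J$.

Choose the keys at random, and let $N$ be the number of locks in $J$ that $u_i^a$ fits. By Lemma III.2(b),
$$\mathbb E[N(N-1)\cdots(N-h+1)]\le(s\delta^{k_i})^h .$$
So $N>h+2s\delta^{k_i}$ with probability at most $2^{-h}$. This happens for $L$ or more strings with probability at most $2^{mL}2^{-hL}=2^{-L}$. There are only $2^{O(m^5\log m)}$ pairs $(i,J)$, which proves the claim.

Now fix a one-query algorithm, with weights $q_x=\|P_x\psi\|^2$. Call $x$ *light* if $q_x\le m^{-4}$. Let $\mu_i(a)$ be the total weight of the light points of $X_i$ at which $c_a=1$.

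Form $J$ by including each light $x\in X_i$ independently with probability $m^4q_x$. By Chernoff bounds, except with probability $e^{-m^4/3}+2^me^{-m^2/8}<1$, two things hold. First, $|J|\le s$. Second, each $c_a$ with $\mu_i(a)\ge m^{-2}$ has at least $m^4\mu_i(a)/2$ ones in $J$. Applying (∗) to such a set in each block, we find that all but at most $rL$ strings satisfy
$$\mu_i(a)\le m^{-2}+8\delta^{k_i}\qquad\text{for every }i\geq1 .$$

Let $V_0$ be spanned by $\psi$, the vectors $P_x\psi$ for which $x\in X_0$ or $x$ is not light, and the final states on the exceptional strings. Its dimension is $m^{O(1)}$. Let $V_i$ be spanned by $V_{i-1}$ and the vectors $P_x\psi$ with $x\in X_i$.

Every final state lies in $V_r$. Its squared distance from $V_{i-1}$ is zero for an exceptional string, and otherwise at most $4\sum_{j\ge i}\mu_j(a)=O(\delta^{k_i}+r/m^2)$. By Fact II.3 and (5), the information obtained is at most
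$$O(\log m)\cdot\Big(1+\sum_{i=1}^r\big(\delta^{k_i/2}+r/m\big)\Big)=O(\log m).\qquad∎$$

## VI. Classes of Small Dual VC Dimension

The *dual VC dimension* $d^*(C)$ is the largest number of concepts on which the points of $X$ realize every pattern of values. It is the VC dimension of the transposed matrix, and $d^*(C)\le n$. One might hope to strengthen the bound $\log|C|=O(nT)$ of [SG04] to $O(d^*T)$. In fact the number of queries appears in the exponent.

**Theorem VI.1.**

*(i) If $d\ge1$, $d^*(C)\le d$ and $Q(C)\le T$, then $\log|C|=O((d+1)^T)$.*

*(ii) For all large $m$ and $2\le T\le\log m$, there is a class of $2^m$ concepts with $Q(C)\le T$ and $d^*(C)=O(m^{1/T}\log m)$.*

**Proof.** (i) Let $c$ be uniform in $C$. We approximate the learner's state after $j$ queries by a unit vector $\phi_c^j$ in a subspace $V_j$ of dimension $\rho_j$. We start from $\phi^0_c=\psi$ and $\rho_0=1$.

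Put $\epsilon_j=2^{-j}/10$ and $\eta=\epsilon_j^2/(4\rho_{j-1})$. Apply Fact II.4 to the transposed matrix. It gives a map $\pi:X\to X$ taking at most $(30/\eta)^d$ values, with $\Pr_c[c(x)\ne c(\pi(x))]\le\eta$ for every $x$. Let $\phi^j_c=O^j_{c\circ\pi}\phi^{j-1}_c$.

All these vectors lie in the span $V_j$ of $V_{j-1}$ and its images under the projectors $\sum_{x:\pi(x)=x'}P^j_x$. Hence $\rho_j\le\rho_{j-1}(1+(30/\eta)^d)$, which gives
$$\log\rho_j\le(d+1)\log\rho_{j-1}+O(dj).$$
It follows that $\log\rho_T=O((d+1)^T)$.

Let $\Pi$ project onto $V_{j-1}$. Then $\|P^j_x\phi_c^{j-1}\|^2\le\operatorname{tr}(P^j_x\Pi)$ for every $c$, so
$$\mathbb E_c\|\phi^j_c-O^j_c\phi^{j-1}_c\|^2\le4\eta\sum_x\operatorname{tr}(P^j_x\Pi)\le\epsilon_j^2 .$$
The total root-mean-square error is at most $1/10$. The learner's measurement therefore identifies $c$ from $\phi^T_c$ with average probability greater than $1/2$. For states in a space of dimension $\rho_T$, this probability is at most $\rho_T/|C|$. Thus $|C|\le2\rho_T$.

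(ii) Use the construction of Section III with $M=m$, $r=T-1$, $k_i=\lceil100m^{i/T}\rceil$ and random keys. Since $k_i\ge100\cdot2^i$, condition (2) holds and $Q(C)\le T$.

Both $\log|X_0|$ and the ratios $\log|X_i|/k_i$ are $O(m^{1/T}\log m)$. So there is an integer $b=O(m^{1/T}\log m)$ with
$$2^b>|X_0|+rm,\qquad\log|X_i|\le bk_i/20\quad(1\le i\le r).$$
By Lemma III.2(b), the probability that some $b$ concepts have $m$ common ones in $X_i$ is at most
$$2^{mb}\,|X_i|^m\,\delta^{k_imb}\le2^{mb(1+0.05k_i-0.15k_i)}\le2^{-mb}.$$
Fix keys for which this happens in no block $X_i$ with $i\geq1$. Then any $b$ concepts have fewer than $2^b$ common ones. If all patterns occurred on some $2b$ concepts, the first $b$ of them would have at least $2^b$ common ones. Hence $d^*(C)<2b$. ∎

For fixed $T$, the largest possible value of $\log|C|$ thus lies between $\Omega((d/\log d)^T)$ and $O(d^T)$. For $T=1$ the lower bound is given by the parity functions. Taking $T=\lfloor\log m\rfloor$ and using $R(C)=\Omega(\log|C|)$ gives the following.

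**Corollary VI.2.** *For all large $m$ there is a class with $Q(C)=O(\log m)$, $d^*(C)=O(\log m)$ and $R(C)=\Omega(m)$.*

## VII. Future Work

For classes of $2^m$ concepts learnable with two queries, the least possible value of $I_1$ lies between $\Omega(\log m)$ and $O(\log^2m)$, and it would be good to know its order. Theorem IV.4 places one jump at a prescribed position. Which sequences $I_1,I_2,\dots$ can occur, up to polylogarithmic factors? Finally, our locks are random. Is there an explicit class with an exponential jump for which both evaluation and learning take polynomial time?
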